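# Construction of the ultrametric Reggeon field theory for all $N<2\sigma$ from weakly saturating spiking networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power counting predicts that the Buice–Cowan spike model on a hierarchical network of dimension $N$, with couplings of decay exponent $\sigma$, is described near criticality by an ultrametric Reggeon field theory with upper critical dimension $2\sigma$. We construct this theory, nonperturbatively and in infinite volume, in the whole range $N<2\sigma$. For smooth, nondecreasing, concave firing rates, we prove that the rescaled activity converges in finite-dimensional distributions when the saturation is sent to zero with the lattice spacing and the decay rate is shifted by an explicit counterterm. The counterterm contains the self-energies with up to $\lfloor\sigma/(2\sigma-N)\rfloor$ loops, a number that is unbounded near the upper critical dimension. The limit is a universal measure-valued Markov process. It satisfies rapidity reversal exactly, and it is characterized by the renormalized loop expansion of its conditional moments. The same proof applies on $\mathbb R^N$ for $N<2\sigma\le4$. On $\mathbb Q_p^N$, for couplings bounded below by the power law, we also prove that the theory has an absorbing and an active phase, and we locate the critical point of the network up to the width of the scaling window. We do not compute critical exponents.

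## I. INTRODUCTION

Cortical networks are built from nested modules, and their activity comes in avalanches that resemble those of a critical system [1]. Buice and Cowan (B-C) [2] wrote a Markovian spike model as a path integral. They argued that near criticality it reduces to Reggeon field theory (RFT), the field theory of directed percolation [3]. Zúñiga-Galindo [4,5] placed the neurons in the hierarchical space $\mathbb Q_p^N$. For couplings proportional to $\|x\|^{-N-\sigma}$ he obtained the ultrametric RFT

$$S=\int dt\,d^Nx\,\Big\{\tilde\psi\,(\partial_t+\mu+\kappa_W\boldsymbol D^\sigma)\,\psi+\frac g2\big(\tilde\psi\psi^2-\tilde\psi^2\psi\big)\Big\},\tag{1}$$

where $\boldsymbol D^\sigma$ has symbol $\|\xi\|^\sigma$. Its upper critical dimension is $2\sigma$, as for Euclidean long-range spreading [6].

The reduction to Eq. (1) is formal, and Ref. [4] identifies a rigorous theory as a hard open problem. The difficulty starts with the meaning of the action, which corresponds to the Langevin equation

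$$\partial_t\psi=-(\mu+\kappa_W\boldsymbol D^\sigma)\psi-\tfrac g2\psi^2+\sqrt{g\psi}\;\dot W .\tag{2}$$

For $N\ge\sigma$ the field has infinite pointwise variance even without the term $\psi^2$. The $\ell$-loop self-energy is superficially divergent whenever $\ell(2\sigma-N)\le\sigma$ (Table I). A construction for all $N<2\sigma$ must therefore control arbitrarily many loops, and also the remainder of the expansion.

**Table I.** Number of loops subtracted.

| Range of $N/\sigma$ | Loops | Example |
|---|---|---|
| $(0,1)$ | 0 | $\mathbb R$ with the Laplacian |
| $[1,3/2)$ | 1 | $\mathbb R^2$ with the Laplacian |
| $[3/2,5/3)$ | 2 | $\mathbb R^3$ with the Laplacian |
| $[2-\frac1\ell,\,2-\frac1{\ell+1})$ | $\ell$ | $\mathbb Q_p$, where $\ell\to\infty$ as $\sigma\downarrow\frac12$ |

*Earlier rigorous work.* On $\mathbb R$ with the Laplacian, Eq. (2) needs no renormalization. Mueller and Tribe derived it from the long-range contact process and proved its phase transition [7]. Self-duality is known for this equation and for its lattice version [8]. In higher dimensions, Durrett and Perkins [9] rescaled the contact process in a regime where the interaction leaves only a linear drift. Evans and Perkins [10] treated pointwise interactions between two different populations, where no self-energy arises. Above the upper critical dimension, spread-out long-range oriented percolation is mean-field [11].

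On hierarchical spaces there are rigorous results on survival of the contact process [12], on unoriented percolation [13], and on $\phi^4$ theory [14]. Singular equations with Gaussian noise and smooth coefficients can be renormalized throughout their subcritical range [15,16]. Those methods do not cover the coefficient $\sqrt\psi$ evaluated at a singular measure.

*Results.* We construct the theory (1) for every $N<2\sigma$, directly from the spike model. The dependence on the firing-rate function and on the kernel reduces in the limit to the parameters of Eq. (1), so the higher vertices discarded in Refs. [2,4] contribute only to the shift of $\mu$. The limit has an intrinsic characterization. In the $p$-adic case we also prove that it has a phase transition.

*Method.* The diagrams are bounded by the multiscale form of Weinberg's power counting [17]. To bound the remainder, we regard the exact moments as a controlled path and adapt Davie's estimate from rough path theory [18] to a hierarchy that does not close. The required moment bounds come from tree-graph inequalities of Aizenman–Newman type [19] and a continuity argument in the spirit of Ref. [20]. Finally, we run two limit points against each other in opposite time directions. Their short-time expansions cancel to all orders, which gives uniqueness. Uniqueness through approximate duality was used for other equations by Mytnik [21].

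*Organization of the paper.* Section II states the theorems and Sec. III collects preliminary estimates. Section IV renormalizes the perturbation series, and Sec. V bounds its remainder. Section VI constructs the limit, and Sec. VII treats the phase transition. Two technical proofs are in the appendices.

## II. THE EFFECTIVE SPIKE MODEL AND THE MAIN RESULTS

### A. Neuron space and hypotheses

We treat two geometries together:

- $X=\mathbb Q_p^N$ with $\sigma>0$ and neurons indexed by $\mathbb Q_p^N/\mathbb Z_p^N$;
- $X=\mathbb R^N$ with $0<\sigma\le2$ and neurons indexed by $\mathbb Z^N$.

Throughout, $\nu=N/\sigma<2$. Neuron $x$ carries $\mathbf n(x)$ spikes. Each spike decays at rate $\alpha$, and a new one appears at $x$ at rate $f(s_x)$, where $s_x=\sum_yw(x-y)\mathbf n(y)$. We make two assumptions.

**(W)** The kernel $w\ge0$ is even and $\sum_xw(x)=1$. On the dual group of the network, $1-\hat w(\xi)$ is positive for $\xi\ne0$ and asymptotic to $\kappa_W\|\xi\|^\sigma$ as $\xi\to0$, with $\kappa_W>0$.

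**(F)** $f(s)=s_0F(s/s_0)$, where $F$ is smooth, nondecreasing and concave on $[0,\infty)$. Each derivative of $F$ is bounded, and $F(0)=0$, $F'(0)=1$, $F''(0)=-g^2/2$ with $g>0$.

These include the power-law kernels and the function $F(s)=1-e^{-s}$ of Ref. [4]. Since $f(s)\le s$, the process started from finitely many spikes is dominated by a linear branching process and has all moments.

### B. Scaling

Rescale the network to spacing $\varepsilon$, with $\varepsilon=p^{-l}$ in the $p$-adic case. Put $\tau=\varepsilon^\sigma$ and multiply all rates by $1/\tau$. Each neuron becomes a cell of $X$ of volume $\tau^\nu$. We identify functions on the network with functions constant on cells, and we still write $w(x-y)$ for the weight between two neurons. Set

$$s_0=\tau^{\nu-2},\qquad \lambda=\frac g2,\qquad m=\lambda\tau,\qquad \psi^\tau_t(x)=m\tau^{-\nu}\,\mathbf n_t(x).\tag{3}$$

Thus each spike has mass $m$, and the Ginzburg number of Ref. [4] is of order one at unit length. The decay rate is

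$$\alpha=\alpha_0+\tau(\mu-\vartheta),\qquad \alpha_0=\sum_xf(w(x)),\tag{4}$$

where $\mu\in\mathbb R$ is fixed. The counterterm $\vartheta=\vartheta(\tau)$ is the finite sum of Feynman integrals in Eq. (16). It does not depend on $\mu$, and $\tau\vartheta\to0$. Unless stated otherwise, the initial spikes are Poisson with intensity $\phi/m$, where $0\le\phi\in L^1\cap L^2(X)$.

### C. Main results

**Theorem 1 (Continuum limit).** *Assume $N<2\sigma$, (W), (F), and Eqs. (3)–(4). As $\tau\to0$, the finite-dimensional distributions of $\psi^\tau$ converge, for the vague topology, to those of a continuous measure-valued Markov process $\psi$ with $\psi_0=\phi$. Its law $\mathbb P_\phi$ depends on $w$ and $F$ only through $\sigma$, $\kappa_W$ and $g$. The theory is interacting: the evolution is not deterministic, and its mean is not linear in $\phi$.*

An *avalanche* is the process started from one spike. We write $\mathbb E^x$ when this spike is at $x$.

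**Theorem 2 (Characterization and rapidity reversal).** *Under the same hypotheses, $\psi$ is the unique solution in law of the renormalized moment equations (Definition 1). For nonnegative $\phi,\eta\in L^1\cap L^2$,*

$$\mathbb E_\phi\,e^{-\langle\psi_t,\eta\rangle}=\mathbb E_\eta\,e^{-\langle\psi_t,\phi\rangle}.\tag{5}$$

*If $\eta$ is also continuous with compact support, the avalanches satisfy*

$$\lim_{\tau\to0}\frac1m\int\phi(x)\,\mathbb E^x\big[1-e^{-\langle\psi^\tau_t,\eta\rangle}\big]dx=\mathbb E_\eta\langle\psi_t,\phi\rangle.\tag{6}$$

**Theorem 3 (Phase transition).** *Assume in addition that $X=\mathbb Q_p^N$ and that $w(x)\ge c\|x\|^{-N-\sigma}$ for large $\|x\|$, before rescaling. There are finite $\mu_-<\mu_+$ such that the following hold for the limit and for the networks with small $\tau$ and $\alpha>0$.*

1. *If $\mu\ge\mu_+$, the mean total mass decays exponentially.*
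2. *If $\mu\le\mu_-$ and $\phi\ne0$, then $\int_0^\infty\psi_t(X)\,dt=\infty$ with positive probability.*

*Consequently, the supremum $\alpha_c$ of the decay rates at which an avalanche can last forever satisfies*

$$\alpha_c=\alpha_0-\tau\vartheta+O(\tau),\qquad \tau=s_0^{-\sigma/(2\sigma-N)}.$$

*Conventions.* Constants $C,c$ do not depend on $\tau$, which is taken small. We put $\bar t=t+\tau$. For operators, $\|\cdot\|$ is the norm between $L^2$ spaces. Fix an irrational $\gamma<1-\nu/2$, so close to $1-\nu/2$ that $2\gamma>1-\nu/2$ and

$$k_0:=\lfloor1/\gamma\rfloor=\lfloor2/(2-\nu)\rfloor .$$

Fix also $\beta\in(0,1)$ with $\beta+2\gamma>1$.

## III. PRELIMINARIES

### A. The heat kernel

Let $Z_t$ be the transition density of the walk that jumps by $y$ at rate $f(w(y))/\tau$, and let $-\boldsymbol W$ be its generator. Since $f(w)=w\,(1+O(1/s_0))$, the symbol $A$ of $\boldsymbol W$ satisfies

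$$A(\xi)\asymp\|\xi\|^\sigma,\qquad A(\xi)\le2/\tau,\qquad A(\xi)\to\kappa_W\|\xi\|^\sigma\tag{7}$$

on the momenta of the rescaled network. Define

$$\|H\|_{(t)}=\int\big(1+\|x\|^\sigma/\bar t\,\big)^\beta|H(x)|\,dx+\bar t^{\,\nu}\|H\|_\infty .$$

Then $\|H\star H'\|_{(s+t)}\le C\|H\|_{(s)}\|H'\|_{(t)}$. We say that a function *converges* if it converges in $L^1\cap L^\infty$ to a uniformly continuous limit as $\tau\to0$.

**Lemma 1.** *We have $\|Z_t\|_{(t)}\le C$, and for $t>0$ the function $Z_t$ converges to the heat kernel of $\kappa_W\boldsymbol D^\sigma$. For $0\le r\le t/2$ and every network displacement $y$,*

$$\big\|\tfrac12Z_{t-r}(\cdot+y)+\tfrac12Z_{t-r}(\cdot-y)-Z_t\big\|_{(t)}\le C\Big(\frac{r+\|y\|^\sigma}{\bar t}\Big)^\beta.\tag{8}$$

*Moreover, $\sum_yw(y)(\|y\|^\sigma/\tau)^\beta\le C$.*

*Proof.* See Appendix A. ∎

### B. Comparison with independent avalanches

The full propagator is $G_t(y-x)=m^{-1}\mathbb E^x\psi^\tau_t(y)$. Its operator norm equals $\|G_t\|_1$, the mean number of spikes in an avalanche at time $t$.

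Put $f[w_1,\dots,w_q]=\int_0^{w_1}\!\cdots\int_0^{w_q}f^{(q)}(u_1+\dots+u_q)\,du$. Write $f(\sum_jw_j)$ as a telescoping sum over $j$, and repeat this $K$ more times on the resulting differences. This gives

$$\Big|f\Big(\sum_jw_j\Big)-\sum_{1\le|B|\le K}f[w_B]\Big|\le\|f^{(K+1)}\|_\infty\sum_{|B|=K+1}\prod_{j\in B}w_j .\tag{9}$$

By (F), $\|f^{(q)}\|_\infty\le C_q\tau^{(2-\nu)(q-1)}$.

We also need the model *restricted* to a set of neurons and *driven* by an input $I(t)\ge0$. Neurons in the set fire at rate $f(s_x+I(t))/\tau$, and the others are silent. Let $\psi^*$ be the corresponding superposition of independent, undriven, restricted avalanches. These are started by the initial spikes and by immigrants that arrive at each neuron of the set at rate $f(I(t))/\tau$.

**Lemma 2.**

1. *The model is increasing in the initial state, the set of neurons and the input, and decreasing in $\alpha$.*
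2. *There is a coupling with $\psi^\tau\le\psi^*$. In particular $G_{t+s}\le G_t\star G_s$.*
3. *For $I=0$, give each new spike a parent, chosen in proportion to its contribution to the input. Given the past at a stopping time, the families of the spikes then present are jointly dominated by independent avalanches.*
4. *For Poisson initial data,*

$$\mathbb E\big[\psi^*_t(X)-\psi^\tau_t(X)\big]\le C\int_0^t\|G_{t-r}\|_1\Big(\|\mathbb E\psi^*_r\|_2^2+\tau^{1-\nu}I(r)\,\mathbb E\psi^*_r(X)\Big)dr.\tag{10}$$

*Proof.* Generate births and deaths by thinning Poisson clocks attached to the neurons. Part 1 holds because $f$ is nondecreasing, and part 2 because $f$ is also subadditive. In part 3, a family that contributes $s'$ to a total input $s$ grows there at rate $f(s)s'/s\le f(s')$, by concavity. Using separate clocks for the families gives the domination.

For part 4, let $\Phi_r(\mathbf n)$ be the expected mass at time $t$ of the driven model started from $\mathbf n$ at time $r$. By monotonicity and subadditivity, one extra spike increases $\Phi_r$ by an amount in $[0,m\|G_{t-r}\|_1]$. Apply Dynkin's formula to $\Phi_r$ along the superposition. Only the excess firing rate contributes. If $s^i_x$ is the input from the $i$th avalanche, Eq. (9) with $K=1$ bounds this excess by

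$$C\tau^{1-\nu}\Big(\sum_{i<j}s_x^is_x^j+I\sum_is_x^i\Big).$$

The avalanches form a Poisson process, so the first sum has mean $\frac12(\mathbb E\sum_is^i_x)^2$. Summing over $x$ gives Eq. (10). ∎

Let $U_n(t;x_1,\dots,x_n)$ be $(m\tau^{-\nu})^n$ times the number of ordered $n$-tuples of distinct spikes at $x_1,\dots,x_n$. Regard $G^{(n)}_t(y;x)=m^{-1}\mathbb E^xU_n(t;y)$ as an operator from $L^2(X)$ to $L^2(X^n)$.

**Lemma 3 (Tree-graph bound).** *If $\|G_t\|_1+\bar t^{\,\nu}\|G_t\|_\infty\le C_1$ for $t\le T$, then $\|G_t^{(n)}\|\le C^nn!$ for $t\le T$. The constant depends on $C_1$ and on an upper bound for $T$.*

*Proof.* The ancestral lines of $n\ge2$ distinct spikes first split at some birth. Let $B$ index those that descend from the child. By Lemma 2(3),

$$G_t^{(n)}(y;x)\le\lambda\sum_{B,z}w(z)\int_0^t\!ds\!\int\!dx'\,G_s(x'-x)\,G^{(|B|)}_{t-s}(y_B;x'+z)\,G^{(n-|B|)}_{t-s}(y_{B^c};x'),\tag{11}$$

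where $B$ is a nonempty proper subset of $\{1,\dots,n\}$. For nonnegative kernels $H,H'$ and $\eta\ge0$, expanding the square and applying Cauchy–Schwarz to $H$ gives

$$\Big\|\int H(\cdot;x)\otimes H'(\cdot;x)\,\eta(x)\,dx\Big\|_2\le\sup_x\|H(\cdot;x)\|_2\,\|H'\eta\|_2 .$$

Let $c_n$ be the supremum over $t\le T$ of $\|G^{(n)}_t\|+\bar t^{\,\nu/2}\|G^{(n)}_t(\cdot;0)\|_2$. Then $c_1\le2C_1$. Since $\nu<2$,

$$\int_0^t\bar s^{-\nu/2}ds\le C,\qquad\int_0^t\bar s^{-\nu/2}(t-s+\tau)^{-\nu/2}ds\le C\bar t^{-\nu/2}.$$

Hence $c_n\le C\sum_{0<j<n}\binom njc_jc_{n-j}$, and comparison with the Catalan numbers gives $c_n\le C^nn!$. ∎

## IV. RENORMALIZED PERTURBATION THEORY

### A. The vertices

The generator $\mathcal L$ of the network acts by

$$\mathcal LU_n(x)=-\frac{\alpha n}\tau U_n(x)+\frac{m\tau^{-\nu}}\tau\sum_{i=1}^nf(s_{x_i})\,U_{n-1}\big((x_j)_{j\ne i}\big).$$

Expand $f(s_{x_i})$ by Eq. (9). Suppose a subset in that expansion contains $a$ of the $n-1$ spikes counted by $U_{n-1}$ and $b$ other spikes. Its contribution is the normal-ordered Doi–Peliti [22] vertex

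$$\sum_zc_{a,b}(z)\int dx\;\tilde\psi(x)\prod_{j\le a}\tilde\psi(x+z_j)\prod_{j\le a+b}\psi(x+z_j),$$

$$c_{a,b}(z)=\frac{(m\tau^{-\nu})^{1-b}\,\tau^{\nu a-1}}{a!\,b!}\,f[w(z_1),\dots,w(z_{a+b})].$$

Here $(\psi(y)U)_n=U_{n+1}(\cdot,y)$ and $(\tilde\psi(y)U)_n=\sum_i\delta(x_i-y)U_{n-1}((x_j)_{j\ne i})$, where $\delta$ is $\tau^{-\nu}$ times the Kronecker delta.

The term $(a,b)=(0,1)$ and the decay $\alpha_0$ together give $-\boldsymbol W$ in each variable. Every other vertex has $E=2a+b+1\ge3$ legs, at least one in each direction, and

$$|c_{a,b}(z)|\le C\tau^{E-3}\prod_jw(z_j),\qquad\sum_zc_{1,0}\to\lambda,\qquad\sum_zc_{0,2}\to-\lambda.\tag{12}$$

We give such a vertex the *order* $E-2$. We write $\vartheta=\sum_{k\le k_0}\vartheta_k$ and treat $\vartheta_k$ as a two-leg vertex of order $k$. The two-leg vertex $-\mu$ is given order $k_0$. Let $V_k$ be the sum of the vertices of order $k$. For $K>k_0$,

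$$\Big|\mathcal LU+\boldsymbol WU-\sum_{k<K}V_kU\Big|\le\bar V_KU\tag{13}$$

pointwise. Here $\bar V_K$ is a finite sum of positive vertices of order at least $K$, with $b\le K+1$, that obey the bound in Eq. (12).

### B. Diagrams and counterterms

Define $T_0(t)=e^{-t\boldsymbol W}$ and

$$T_k(t)=\sum_{j=1}^k\int_0^tT_{k-j}(t-s)V_jT_0(s)\,ds,\qquad\text{so that}\quad T_k(t+s)=\sum_{j=0}^kT_j(t)T_{k-j}(s).\tag{14}$$

These operators act on sequences $Y=(Y_n)$ of symmetric functions. We put $|Y|_n=\max_{1\le j\le n}\|Y_j\|_2$.

Each $T_k(t)$ is a sum of Feynman diagrams of total order $k$, whose lines carry $Z$ and run forward in time. Separating the lines that meet no vertex gives

$$(T_kY)_n=\sum_{B\subset\{1,\dots,n\}}\sum_i\big(T_k^{|B|,i}\otimes Z_t^{\otimes(n-|B|)}\big)Y_{i+n-|B|}.\tag{15}$$

The operator $T_k^{j,i}$ has $i$ incoming and $j$ outgoing lines, the latter placed at the variables in $B$. It vanishes unless $j\le2k$ and $i\le j+k$.

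Let $\Sigma^{(k)}_r(x)$ be the sum of the amputated one-particle-irreducible two-leg diagrams of order $k$ with at least two vertices. Its arguments are the time and space separation of the legs. It is even in $x$ and contains $\vartheta_j$ only for $j\le k-2$. We define recursively

$$\vartheta_k=-\int_0^1dr\int dx\;\Sigma_r^{(k)}(x)\qquad(k\le k_0),\tag{16}$$

and $\vartheta_k=0$ for $k>k_0$.

A self-energy that contains $\mu$ has order at least $k_0+2$, so $\vartheta$ does not depend on $\mu$. The others have order $2\ell$, where $\ell$ is the number of loops and $\vartheta_{2j}$ counts as $j$ loops. Thus Eq. (16) subtracts the self-energies with $\ell\le\sigma/(2\sigma-N)$.

A *skeleton* is a connected diagram in which no set of vertices is attached to the rest by only two lines, external lines included. In a *self-energy skeleton*, the only such set is the set of all vertices.

**Lemma 4 (Power counting).** *Let each line of duration $s$ carry a function with $\|\cdot\|_{(s)}\le1$, and let $t\le1$.*

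1. *A skeleton of order $k\ge1$ between times $0$ and $t$ has operator norm at most $C\bar t^{\,k(1-\nu/2)}$.*
2. *An amputated self-energy skeleton of order $k$ and duration $t$ has $\|\cdot\|_{(t)}\le C\bar t^{\,k(1-\nu/2)-2}$.*
3. *Restricting to vertex times for which some line has $\bar s\le\delta\bar t$ improves both bounds by a factor $C\delta^c$.*

*Proof.* See Appendix B. ∎

### C. Bounds to all orders

**Proposition 1.** *For $t\le1$,*

$$|T_k(t)Y|_n\le C_k\,n^{2k}\,\bar t^{\,\gamma k}\,|Y|_{n+k}.\tag{17}$$

*The coefficient of $\mu^q$ in $T_k$ obeys the same bound with $\bar t^{\,\gamma(k-qk_0)+q}$. For $t>0$, each $T_k^{j,i}(t)$ converges in norm as $\tau\to0$, and the limit depends on $w,F$ only through $\sigma,\kappa_W,g$. In the limit,*

$$\Big(\frac{(-1)^j}{j!}T_k^{j,i}\Big)^*=\frac{(-1)^i}{i!}T_k^{i,j}.\tag{18}$$

*Proof.* *Step 1: bounds.* Let $Z_t^{(k)}$ be the sum of the diagrams of order $k$ with one incoming and one outgoing line. We prove by induction that $\|Z^{(k)}_t\|_{(t)}\le C\bar t^{\,\gamma k}$. The case $k=0$ is Lemma 1.

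The function $\Sigma^{(k)}$ is a sum of self-energy skeletons whose lines carry $Z^{(j)}$ with $j\le k-2$. Lemma 4 gives $\|\Sigma^{(k)}_r\|_{(r)}\le C\bar r^{\,\gamma k-2}$. Dyson's equation reads

$$Z_t^{(k)}=\sum_{j=1}^k\int_0^t\Xi^{(j)}_s\star Z^{(k-j)}_{t-s}\,ds,\qquad\Xi_t^{(j)}=\int_0^t\Sigma^{(j)}_r\star Z_{t-r}\,dr+(\vartheta_j-\mu1_{j=k_0})Z_t .$$

It suffices to show that $\|\Xi^{(j)}_t\|_{(t)}\le C\bar t^{\,\gamma j-1}$. For $j>k_0$ this is immediate, because $\gamma j>1$. The term with $\mu$ obeys the bound because $\gamma k_0<1$. For $2\le j\le k_0$, Eq. (16) turns the remaining terms into

$$\int_0^{t/2}\!dr\!\int\!dy\,\Sigma_r^{(j)}(y)\big[Z_{t-r}(\cdot-y)-Z_t\big]+\int_{t/2}^t\Sigma^{(j)}_r\star Z_{t-r}\,dr-Z_t\int_{t/2}^1\!dr\!\int\!dy\,\Sigma_r^{(j)}(y).\tag{19}$$

Since $\Sigma_r^{(j)}$ is even, Eq. (8) bounds the first term by $C\int_0^t\bar r^{\,\gamma j-2}(\bar r/\bar t)^\beta dr$. This is at most $C\bar t^{\,\gamma j-1}$, because $2\gamma+\beta>1$. The other two terms obey the same bound, the last one because $\gamma j<1$. This closes the induction.

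Each $T_k^{j,i}$ is a finite sum of tensor products of lines $Z^{(k')}$ and of skeletons whose lines carry such functions. Lemma 4 and Eq. (15) give Eq. (17). In this argument each factor $\mu$ actually supplies $\bar t$ in place of $\bar t^{\,\gamma k_0}$, and no subtracted self-energy contains $\mu$. This gives the refined bound.

*Step 2: convergence.* We follow the same induction. By Lemma 4(3), we may discard the vertex times at which some line is very short. For the remaining times, the spatial integral is a bounded multilinear function of the lines in $L^1\cap L^\infty$.

By Eq. (12), skeletons with a vertex having $E\ge4$ then tend to zero. The displacements in the cubic vertices tend to zero, and their total coefficients tend to $\pm\lambda$. Dominated convergence in the vertex times, in Eq. (19) and in Dyson's equation shows that $\Sigma^{(k)}_r$, $\Xi^{(k)}_t$, $Z_t^{(k)}$ and $T_k^{j,i}$ converge. The limits involve only $\lambda$, $\mu$ and the limiting heat kernel.

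*Step 3: symmetry.* Steps 1 and 2 also apply, with the same limit, if the only vertices with $E\ge3$ are the local ones,

$$(V^+Y)_n=\lambda\sum_{i\ne j}\delta(x_i-x_j)Y_{n-1}\big((x_l)_{l\ne i}\big),\qquad(V^-Y)_n=-\lambda\sum_iY_{n+1}(x,x_i).$$

These are adjoint to each other for the form $[Y,Y']=\sum_{n\ge0}\frac{(-1)^n}{n!}\langle Y_n,Y'_n\rangle$. The operator $\boldsymbol W$ and the two-leg vertices are symmetric for this form, and hence so is $T_k$. For $u,v\in L^2$ and $u^\otimes=(u^{\otimes n})_n$, Eq. (15) gives

$$[T_ku^\otimes,v^\otimes]=e^{-\langle Z_tu,v\rangle}\sum_{i,j}\frac{(-1)^j}{j!}\big\langle T_k^{j,i}u^{\otimes i},v^{\otimes j}\big\rangle .$$

The sum is therefore symmetric in $u,v$. Comparing homogeneous terms proves Eq. (18). ∎

A local vertex with $E$ legs has norm $\tau^{-\nu(E-2)/2}$, and $|\vartheta_k|\le C\tau^{\gamma k-1}$ by Step 1. Hence

$$|V_kY|_n\le Cn^C\tau^{\gamma k-1}|Y|_{n+k},\tag{20}$$

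and the same holds for $\bar V_K$ with $k=K$.

## V. BEYOND PERTURBATION THEORY

### A. The remainder

Identify a random element $Y$ of $L^2(X^n)$ with the operator $\Phi\mapsto\langle Y,\Phi\rangle$ from $L^2(X^n)$ to $L^2(\mathbb P)$. Let $\|Y\|_S$ be its Schatten norm of order four, so that

$$\|Y\|_S^2=\|\mathbb E\,Y\otimes Y\|_2 .$$

The same definition applies to a random measure when $\mathbb E\,Y\otimes Y$ has an $L^2$ density. Bounded operators act on $Y$ by duality.

Let $\mathcal N(Y)$ denote either $\|Y\|_S$ or $\|\mathbb EY\|_2$. Both are seminorms with three properties:

- $\mathcal N(BY)\le\|B\|\mathcal N(Y)$ for bounded $B$;
- conditional expectation does not increase $\mathcal N$;
- $|Y|\le Y'$ implies $\mathcal N(Y)\le\mathcal N(Y')$.

For sequences, put $\mathcal N_n(Y)=\max_{1\le j\le n}\mathcal N(Y_j)$. Fix $K\ge2/\gamma$, write $T_{<K}=\sum_{k<K}T_k$, and set

$$R(s,h)=\mathbb E\big[U(s+h)\mid\mathcal F_s\big]-T_{<K}(h)U(s).$$

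**Proposition 2.** *Let the initial state be distributed by a finite measure under which the number of spikes has all moments. Suppose that $\mathcal N_n(U(t))\le(C_2n)^n$ for all $n$ and all $t\le T$. Then, for $h\le1$ and $s+h\le T$,*

$$\mathcal N_n(R(s,h))\le C\,\bar h^{\gamma K}.\tag{21}$$

*The constant depends on $n,K,C_2$, but not on $T$ or $\tau$.*

*Proof.* Let $\rho_n(h)=\sup_{s\le T-h}\mathcal N_n(R(s,h))$. Below, $D_n$ stands for a quantity of the form $(Cn)^{Cn}$.

First let $h\le\tau$. Differentiate $T_{<K}(h-r)\,\mathbb E[U(s+r)\mid\mathcal F_s]$ in $r$. By Eqs. (13)–(14), all terms of order less than $K$ cancel. Equations (17) and (20) bound the rest by $D_n\tau^{\gamma K-1}$. Thus $\rho_n(h)\le D_n\tau^{\gamma K}$.

Next, Eq. (14) gives the identity

$$R(s,2h)=\mathbb E[R(s+h,h)\mid\mathcal F_s]+T_{<K}(h)R(s,h)+\sum_{j,k<K\le j+k}T_j(h)T_k(h)U(s).$$

Since $T_0$ is a contraction, for $h\ge\tau/2$ we obtain

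$$\rho_n(2h)\le2\rho_n(h)+Cn^Ch^\gamma\rho_{n+K}(h)+D_nh^{\gamma K}.$$

Given $h\in(\tau,1]$, put $h_j=2^{-j}h$ and choose $J$ with $h_J\in(\tau/2,\tau]$. Because $\gamma K\ge2$, the numbers $x_n(j)=\rho_n(h_j)/h_j^{\gamma K}$ satisfy

$$x_n(j-1)\le\tfrac12x_n(j)+Cn^C2^{-\gamma j}x_{n+K}(j)+D_n,\qquad x_n(J)\le D_n .$$

This system does not close in $n$, but each increase of $n$ occurs at a smaller time scale. Define

$$y_n(j)=C'\sum_{r\ge0}D_{n+rK}\prod_{i=1}^r\Big[C'(n+iK)^C2^{-\gamma(j+i)}\Big].$$

The series converges, since its terms are at most $2^{-\gamma r^2/2}e^{O(r\log r)}$. It decreases in $j$ and satisfies

$$y_n(j-1)=C'D_n+C'(n+K)^C2^{-\gamma j}y_{n+K}(j).$$

For $C'\ge2\max(C,1)$, downward induction on $j$ gives $x_n(j)\le y_n(j)$ for all $n$. Taking $j=0$ proves Eq. (21). ∎

### B. Ultraviolet stability

**Proposition 3.** *For every $T$ there is $C$ such that, for all small $\tau$ and all $t\le T$,*

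$$\|G_t\|_1+\bar t^{\,\nu}\|G_t\|_\infty\le C.\tag{22}$$

*For Poisson initial data, $\|U_n(t)\|_S\le(Cn)^n$, where $C$ depends on $\phi$ only through $\|\phi\|_2$.*

*Proof.* Take $t_0$ with $(3t_0)^{\gamma/2}\le1/8$. Suppose that, on some interval $[0,t_1]\subset[0,t_0]$,

$$\|G_t-Z_t\|=\sup_\xi\big|\hat G_t(\xi)-e^{-tA(\xi)}\big|\le\bar t^{\,\gamma/2}.\tag{23}$$

We first deduce Eq. (22) on this interval. Clearly $\|G_t\|_1\le2$, which also gives the sup bound for $t\le\tau$. For $t>\tau$, choose $J$ with $2^{-J}t\in(\tau/2,\tau]$. Lemma 2(2) gives

$$G_t\le G_{t/2}\star G_{t/4}\star\cdots\star G_{t/2^J}\star G_{t/2^J}.$$

Fourier inversion then yields

$$\|G_t\|_\infty\le C\int\prod_{j=1}^J\Big(e^{-2^{-j}tA(\xi)}+(3\cdot2^{-j}t)^{\gamma/2}\Big)d\xi .$$

Every factor with $2^{-j}tA(\xi)\ge3$ is at most $1/4$, and all such $j$ are less than $J$ because $A\le2/\tau$. The product of the other factors is bounded. The integrand is therefore at most $C(1+tA(\xi))^{-2}$. Its integral is $O(t^{-\nu})$, since $\nu<2$.

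Lemma 3 now applies on $[0,t_1]$. Use Proposition 2 with $\mathcal N=\|\mathbb E\,\cdot\,\|_2$ and the measure $m^{-1}\int\eta(x)\mathbb P^x\,dx$, where $\eta\ge0$ has bounded support and $\|\eta\|_2=1$. Under this measure $\mathbb EU_n(t)=G_t^{(n)}\eta$. Equations (17) and (21) give

$$\|G_t-Z_t\|\le C\bar t^{\,\gamma}\qquad(t\le t_1),$$

with $C$ independent of $t_0$, $t_1$ and $\tau$.

If $t_0$ and $\tau$ are small, this improves Eq. (23) by a factor of two. The left side of Eq. (23) is continuous in $t$ and vanishes at $t=0$. Hence Eqs. (23) and (22) hold on $[0,t_0]$, and Lemma 2(2) extends Eq. (22) to $[0,T]$.

For Poisson data, domination by $\psi^*$ gives $\mathbb EU_n\le\sum_\pi\bigotimes_{B\in\pi}G_t^{(|B|)}\phi$, where $\pi$ runs over the partitions of $\{1,\dots,n\}$. Thus $\|\mathbb EU_n\|_2\le C^nn!$. Sorting two $n$-tuples by the number $j$ of spikes they share,

$$\|U_n\|_S^2\le\sum_j\binom nj^2j!\,(m\tau^{-\nu/2})^j\,\|\mathbb EU_{2n-j}\|_2\le(Cn)^{2n}.\qquad∎$$

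## VI. THE CONTINUUM THEORY

In this section $T_k$ and $Z_t$ denote the limits as $\tau\to0$. A *time set* is either $[0,\infty)$ or the nonnegative part of a countable $\mathbb Q$-linear subspace of $\mathbb R$.

**Definition 1.** A process of random measures $\psi_t$, indexed by a time set, *solves the renormalized moment equations* from $\phi$ if $\psi_0=\phi$, each $\|\psi_t^{\otimes n}\|_S$ is locally bounded in $t$, and

$$\Big\|\,\mathbb E\big[\psi_{s+h}^{\otimes n}\mid\mathcal F_s\big]-\big(T_{<K}(h)\psi_s^\otimes\big)_n\Big\|_S\le C\,h^{\gamma K}\tag{24}$$

for all $n$, all $K\ge2/\gamma$ and $0<h\le1$. The constant may depend on $n$, $K$ and an upper bound for $s$.

### A. Existence

**Lemma 5.** *On a countable time set, the processes $\psi^\tau$ are tight, and every limit point solves the renormalized moment equations.*

*Proof.* Tightness follows from $\mathbb E\psi^\tau_t(X)\le\|G_t\|_1\|\phi\|_1$, and $\psi_0^\tau\to\phi$ by the law of large numbers. Against continuous functions of compact support, $U_n$ and $(\psi^\tau)^{\otimes n}$ differ by terms with a factor $m\to0$. All these variables are uniformly integrable, by Proposition 3.

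Let $H$ be a bounded continuous function of the process at finitely many times. Along a convergent subsequence, $\mathbb E[HU_n(t)]$ tends vaguely to $\mathbb E[H\psi_t^{\otimes n}]$. It is bounded in $L^2$, so it also converges weakly in $L^2$. If $H$ depends only on times up to $s$, Proposition 1 gives the corresponding weak convergence of $\mathbb E[HR_n(s,h)]$.

Finally, $\|Y\|_S$ is the supremum of the Schatten norms of the finite matrices $\mathbb E[H_a\langle Y,\Phi_b\rangle]$, taken over orthonormal systems $(H_a)$ and $(\Phi_b)$ in dense subspaces. These matrices converge, and so does the Gram matrix of the $H_a$. The bounds of Propositions 2 and 3 therefore pass to the limit. ∎

### B. Rapidity reversal and uniqueness

Two independent solutions $\psi,\psi'$ can be paired even when both are singular measures. Indeed, let $Y,Y'$ be independent with finite Schatten norms, viewed as operators. Define $\langle Y,Y'\rangle$ to be the kernel of the Hilbert–Schmidt operator $YY'^*$. Hölder's inequality for Schatten norms gives

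$$\|\langle Y,Y'\rangle\|_{L^2(\mathbb P\otimes\mathbb P')}\le\|Y\|_S\|Y'\|_S .\tag{25}$$

Let $P_j$ be finite-rank cell-averaging projections that increase to the identity. For bounded $B$,

$$\langle B\psi_s^{\otimes i},\psi_t'^{\otimes n}\rangle=\lim_{j\to\infty}\big\langle B(P_j\psi_s)^{\otimes i},(P_j\psi'_t)^{\otimes n}\big\rangle\quad\text{in }L^2 .$$

Hence the product of the pairings for $B$ and $B'$ is the pairing for $B\otimes B'$. In particular, such pairings have all moments. They are nonnegative when $B$ preserves positivity.

**Proposition 4.** *Let $\psi,\psi'$ be independent solutions on the same time set, with $\psi'_0=\eta$. For every bounded $\mathcal F_r$-measurable $H$,*

$$\mathbb E\big[He^{-\langle\psi_{r+u},\eta\rangle}\big]=\mathbb E\big[He^{-\langle\psi_r,\psi'_u\rangle}\big].\tag{26}$$

*Proof.* Fix $K\ge2/\gamma$. For $s\ge r$, put

$$Q=\langle Z_h\psi_s,\psi'_t\rangle,\qquad Q_+=\langle\psi_{s+h},\psi'_t\rangle,\qquad b_j=\sum_{k<K}\sum_i\big\langle T_k^{j,i}(h)\psi_s^{\otimes i},\psi_t'^{\otimes j}\big\rangle .$$

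Let $\mathcal G=\mathcal F_s\otimes\mathcal F'_t$. Equations (15), (24) and (25) give

$$\mathbb E[Q_+^n\mid\mathcal G]=\sum_j\binom njQ^{n-j}b_j+O_{L^2}(h^2).$$

The moments of $Q$ are bounded uniformly in $h$, so binomial inversion gives

$$\mathbb E[(Q_+-Q)^n\mid\mathcal G]=b_n+O_{L^1}(h^2).\tag{27}$$

Since $T_k^{j,i}=0$ for $j>2k$, we have $b_{2K}=0$. Thus $\mathbb E(Q_+-Q)^{2K}=O(h^2)$.

Both $Q$ and $Q_+$ are nonnegative, and all derivatives of $e^{-x}$ are bounded by one on $[0,\infty)$. Taylor's formula to order $2K$ therefore gives

$$\mathbb E\big[He^{-\langle\psi_{s+h},\psi'_t\rangle}\big]=\mathbb E\Big[He^{-Q}\sum_j\frac{(-1)^j}{j!}b_j\Big]+O(h^2).$$

Now repeat the calculation with $\psi'$ advanced in place of $\psi$. The variable $Q$ is the same, because $Z_h$ is symmetric. The sum is the same by Eq. (18). Hence

$$\mathbb E\big[He^{-\langle\psi_{s+h},\psi'_t\rangle}\big]-\mathbb E\big[He^{-\langle\psi_s,\psi'_{t+h}\rangle}\big]=O(h^2),$$

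locally uniformly in $s$ and $t$. Take $h=u/M$, sum the $M$ differences that join the two sides of Eq. (26), and let $M\to\infty$. ∎

### C. Proofs of Theorems 1 and 2

*Convergence and uniqueness.* Any finite set of times lies in a countable time set. For each $\eta$, fix one solution $\psi'$ on that set, using Lemma 5. Equation (26) expresses the conditional Laplace functional of $\psi_{r+u}$ in terms of $\psi_r$, by the same formula for every solution. By induction on the number of times, solutions are Markov and unique in law.

Lemma 5 then gives convergence of $\psi^\tau$. The limits on different time sets are consistent and define the solution on $[0,\infty)$. Universality follows from Proposition 1, and Eq. (5) is Eq. (26) with $r=0$.

*Continuity.* Equation (27) also holds with $\psi'_t$ replaced by a test function $\eta$. Since $\|Z_h\eta-\eta\|_2\le Ch$, it gives $\mathbb E\langle\psi_{s+h}-\psi_s,\eta\rangle^{2K}\le Ch^2$. Kolmogorov's criterion provides a continuous version.

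*Interaction.* Let $\phi$ be the $L^2$-normalized indicator of a ball of radius $h^{1/\sigma}$. By scaling,

$$J_h=\int_0^h\big\langle(Z_s\phi)^2,Z_{h-s}\phi\big\rangle ds\asymp h^{1-\nu/2}.$$

Start from $a\phi$ with $a\in\{1,2\}$. The constants in Eq. (24) do not depend on $h$, and $h^{2\gamma}+h=o(J_h)$. Only the cubic vertices contribute at order $J_h$, so

$$\mathbb E\langle\psi_h,\phi\rangle=a\langle Z_h\phi,\phi\rangle-\lambda a^2J_h+o(J_h),\qquad\operatorname{Var}\langle\psi_h,\phi\rangle=2\lambda aJ_h+o(J_h).$$

For small $h$, the mean is not linear in $a$ and the variance is positive.

*Avalanches.* Let $y_\tau$ be the expression under the limit in Eq. (6). It is bounded by Proposition 3. For initial density $a\phi$, the Poisson formula gives $\mathbb Ee^{-\langle\psi^*_t,\eta\rangle}=e^{-ay_\tau}$. By Eq. (10), this differs from $\mathbb Ee^{-\langle\psi_t^\tau,\eta\rangle}$ by $O(a^2)$. The latter converges to $\mathbb E_\eta e^{-a\langle\psi_t,\phi\rangle}$, by Eq. (5). Letting $\tau\to0$ and then $a\to0$ proves Eq. (6). ∎

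## VII. PHASE TRANSITION

We now prove Theorem 3. Survival is obtained by an induction over the levels of the hierarchy. Athreya and Swart [12] used a different induction of this kind for the contact process.

### A. The mean and the absorbing phase

**Lemma 6.** *Fix $\Theta\in\mathbb R$ and put $\mu=-\Theta/h$. If $h$ and $\tau/h$ are small enough, then*

$$\tfrac12e^{\Theta t/h}\le\|G_t\|_1\le2e^{\Theta t/h}\qquad(t\le2h).$$

*Proof.* By the refined bound in Proposition 1, Eqs. (17) and (20) hold for $t\le2h$ with $\bar t^{\,\gamma}$ and $\tau^\gamma$ replaced by $(\bar t/h)^\gamma$ and $(\tau/h)^\gamma$. The constants do not depend on $h$. The proofs of Propositions 2 and 3 use $\mu$ only through these two bounds. They therefore hold on $[0,2h]$ with the same replacement, uniformly in $h$.

In $T_{<K}(t)$, the diagrams with a vertex other than $\mu$ contribute $O(h^\gamma)$. For one outgoing line, the other diagrams form a Taylor polynomial of $e^{-\mu t}Z_t$ of degree at least one. Equation (21), applied to the single-spike measures, gives

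$$\|G_{s+t}-e^{-\mu t}Z_tG_s\|\le C(\bar t/h)^2+Ch^\gamma\qquad(s+t\le2h).$$

Dividing $[0,t]$ into $n$ equal steps,

$$\|G_t-e^{-\mu t}Z_t\|\le C/n+Cn\big[(\tau/h)^2+h^\gamma\big].$$

Choose first $n$ large, and then $h$ and $\tau/h$ small. ∎

With $\Theta=-2$ we get $\|G_h\|_1\le2e^{-2}<1$. Lemma 2 then gives exponential decay for all $\mu\ge\mu_+=2/h$, uniformly in small $\tau$. Fatou's lemma gives the same for the limit.

### B. One block

Divide time into *windows* of length $h$. A *block* is a ball of radius $L$, where $L^\sigma=L_0h$. We choose the parameters in the order $L_0,\Theta,M,h,\tau$, with $L$ a power of $p$.

The *activity* of a ball $B$ in a window is

$$\frac1{Mh^2}\int\min\big(\psi^\tau_t(B),\tau^{-1}\big)\,dt .$$

A *stimulus of size $a$* is an input $I(t)=c_1L^{-N-\sigma}\tau^\nu v(t)$ during one window, where $0\le v\le\tau^{-1}$ and $\int v=aMh^2$. By the lower bound on $w$, we can fix $c_1$ so that a block of activity $a$ supplies a stimulus of size $a$ to every other block within distance $p^2L$.

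**Lemma 7.** *There are $L_0,\Theta,c_2>0$ with the following property. For every $\delta>0$ one can choose $M$ and $h$ such that, for $\mu=-\Theta/h$ and small $\tau$, the following holds. Suppose that the model restricted to a block starts empty and receives a stimulus of size $a\le1$. Then its activity in the next window is at least $2a$ with probability at least $c_2a$. For $a=1$, this probability is at least $1-\delta$.*

*Proof.* In an unrestricted avalanche, the spikes whose ancestral lines stay in the block are dominated by a restricted avalanche, as in Lemma 2(3). By ultrametricity, every other spike descends from a birth at distance greater than $L$ from its parent. Such births occur at rate at most $CL^{-\sigma}$ per spike (Appendix A). For $t\le2h$, the mean number of these other spikes is at most

$$CL^{-\sigma}\int_0^t\|G_s\|_1\|G_{t-s}\|_1\,ds\le CL_0^{-1}e^{\Theta t/h}.$$

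For $L_0$ large, independently of $\Theta$, the restricted avalanche therefore has mean size at least $\frac14e^{\Theta t/h}$ at time $t$.

Since $I/s_0\to0$ as $\tau\to0$, the immigrants have total mean mass $q\asymp aMh$, spread uniformly over the block. Let $Y$ be the activity in the next window. Let $Y^*\ge Y$ be that of $\psi^*$, computed without the cutoff $\tau^{-1}$. Fix $\Theta$ so large that $\mathbb EY^*\ge8a$. With constants that now depend on $L_0$ and $\Theta$, and for $M\ge1$,

$$\mathbb EY^*\le Ca,\qquad\operatorname{Var}Y^*\le Ca/M,\qquad\mathbb E(Y^*-Y)\le CaM\big(h^{2-\nu}+\tau\big).$$

For the variance, Eq. (11) shows that the mass of an avalanche has second moment at most $Cmh$, and the number of avalanches is Poisson with mean $q/m$. For the last bound, Eq. (10) limits the lost mass to $Chq^2L^{-N}$. The cutoff removes at most $\tau\,\mathbb E\psi^*_t(X)^2\le C\tau(q^2+hq)$.

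Take $M$ large and then $h$ small. Then $\mathbb EY\ge4a$ and $\mathbb EY^2\le Ca$, so the Paley–Zygmund inequality gives the first claim. For $a=1$, apply Chebyshev's inequality to $Y^*$ and Markov's inequality to $Y^*-Y$. ∎

### C. Climbing the hierarchy

An *$n$-ball* has radius $p^{2n}L$, so an $(n+1)$-ball contains at least four $n$-balls. A ball is *active* in a window if its activity is at least one. An active $n$-ball supplies a stimulus of size $\theta^n$, with $\theta=p^{-2(N+\sigma)}$, to the other $n$-balls of its $(n+1)$-ball.

For a large constant $b$, put $k_n=\lceil e^{b(n+1)^2}\rceil$, $S_0=1$ and $S_{n+1}=k_nS_n$. Consider the model restricted to an initially empty $n$-ball that receives stimuli of size $\theta^n$ in $S_n$ consecutive windows. Let $\epsilon_n$ be the supremum, over such stimuli, of the probability that it is inactive in at least one of the next $S_n$ windows. We prove by induction that

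$$\epsilon_n\le e^{-2b(n+5)^2}.\tag{28}$$

Lemma 7 with $\delta=e^{-50b}$ gives the case $n=0$. The constants $C,c$ below do not depend on $b$.

All auxiliary processes in the argument start empty, use the clocks of the model, and receive at most the true input. They therefore lie below the model. Each uses its own set of clocks, so its input may be treated as deterministic.

*Relay.* Suppose an $n$-ball is active for $S_n$ windows. Form two disjoint pairs of $n$-balls inside its $(n+1)$-ball, with the active ball in the first pair. It stimulates both members of the second pair. Except with probability $\epsilon_n^2$, one of them is active throughout the next $S_n$ windows. Restart the first pair from the empty state and exchange the roles of the pairs. In this way the $(n+1)$-ball stays active for $k$ further rounds with probability at least $1-k\epsilon_n^2$.

*Ignition.* Pass a stimulus of size $\theta^{n+1}$ back and forth between two neighboring blocks, doubling it each time by Lemma 7. After $O(n+1)$ windows a block is active, with probability at least $e^{-C(n+1)^2}$. Next run the relays of levels $0,\dots,n-1$, using these two blocks as the first pair at level $0$. This keeps an $n$-ball active for $S_n$ windows, with conditional probability at least $1-\sum_{j<n}k_j\epsilon_j^2\ge\frac12$. The whole attempt takes at most $CS_n$ windows.

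During $S_{n+1}$ stimulated windows we can make $\lfloor k_n/C\rfloor$ independent attempts. After the first success, at most $2k_n$ relay rounds of level $n$ keep the $(n+1)$-ball active until window $2S_{n+1}$. Thus

$$\epsilon_{n+1}\le\exp\big(-c\,k_ne^{-C(n+1)^2}\big)+2k_n\epsilon_n^2 .$$

For large $b$, this proves Eq. (28).

### D. The active phase

Put $\mu_-=-\Theta/h$. By monotonicity it suffices to treat $\mu=\mu_-$, and to take $\phi\ne0$ supported in one block and bounded by a small constant. The moment estimates of Lemma 7 apply with the initial spikes in place of the immigrants. They give activity at least $a_0>0$ in the first window, with probability bounded below uniformly in $\tau$.

Now apply the doubling step and the relays of all levels. We obtain balls $B_n$ and times $t_n$, independent of $\tau$, such that

$$\mathbb P\Big(\int_0^{t_n}\psi^\tau_t(B_n)\,dt\ge S_nMh^2\Big)\ge c(\phi)>0\qquad\text{for all }n.$$

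The $k$th moment of each integral is at most $(Ck)^k$, and it converges by Theorem 1 and uniform integrability. The integrals therefore converge in law, and the inequality also holds for $\psi$. Since $S_n\to\infty$, part 2 of Theorem 3 follows.

By Lemma 2(2), survival from finitely many spikes implies that a single avalanche survives with positive probability. Hence $\alpha_c$ lies between the values (4) for $\mu_-$ and $\mu_+$. ∎

## VIII. DISCUSSION AND OPEN PROBLEMS

*The role of the upper critical dimension.* The condition $N<2\sigma$ enters three times. It makes every skeleton converge, it makes the tree-graph integrals finite, and through them it allows two independent copies of the field to be paired. The last property turns the formal rapidity-reversal symmetry of Eq. (1) into a uniqueness theorem.

*Infrared behavior.* Our limit requires $s_0\to\infty$ and describes the network at the Ginzburg scale. The avalanche exponents simulated in Ref. [4] concern much larger scales and are not determined here. They can now be posed as questions about the process $\psi$.

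*Summary of open technical tasks.*

1. Convergence of $(\alpha_c-\alpha_0)/\tau+\vartheta$, which Theorem 3 only shows to be bounded.
2. The long-time behavior of $\psi$ at its critical point, including log-periodic corrections.
3. Inhibition and refractoriness, for which the comparison inequalities of Lemma 2 fail.

## APPENDIX A: PROOF OF LEMMA 1

Averaging $A(\xi)$ over $\|\xi\|\le1/L$ shows that jumps longer than $L\ge\varepsilon$ have total rate at most $CL^{-\sigma}$. Since $\beta<1$, this proves the last assertion of the lemma.

Take $L\asymp\bar t^{1/\sigma}$, and split the jumps into those of length at most $L$ and the others. Then $Z_s=Z_s^<\star Z_s^>$. In the convolution algebra with weight $(1+\|x\|/L)^{\sigma\beta}$, the generator of the long jumps has norm at most $C/\bar t$. Hence $Z^>_s$ has bounded norm for $s\le t$, and $Z_t^>-Z^>_{t-r}$ has norm at most $Cr/\bar t$. It remains to treat $Z^<$.

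The symbol of the short jumps lies between $A-C/\bar t$ and $A$. By Eq. (7), $\|Z_s^<\|_\infty\le C\bar t^{-\nu}$ for $t/2\le s\le t$. In the $p$-adic case $Z_s^<$ is supported in the ball of radius $L$. In the Euclidean case it has bounded exponential moments on the scale $L$, because the jumps are symmetric, bounded by $L$, and have total variance rate at most $CL^2\sum_iA(e_i/L)\le CL^2/\bar t$. This proves $\|Z_t\|_{(t)}\le C$.

Put $\delta=(r+\|y\|^\sigma)/\bar t$. For $\delta\ge1$, Eq. (8) follows from the bound just proved. For $\delta<1$, use

$$1-\operatorname{Re}\chi(\xi\cdot y)\le C\|\xi\|^\sigma\|y\|^\sigma,$$

where $\chi$ is the additive character. This holds for all $\sigma$ on $\mathbb Q_p^N$ and for $\sigma\le2$ on $\mathbb R^N$. Fourier inversion bounds the difference in Eq. (8), formed with $Z^<$, by $C\delta\bar t^{-\nu}$ uniformly. Combined with the exponential tails, this bounds its weighted $L^1$ norm by $C\delta(1+|\log\delta|)^C\le C\delta^\beta$.

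Finally, Eq. (7) and dominated convergence of the Fourier integral give uniform convergence of $Z_t$. The weighted bound then gives convergence in $L^1$. ∎

## APPENDIX B: PROOF OF LEMMA 4

Fix the displacements in the vertices. They are summed at the end using Eq. (12) and Lemma 1.

Give a line $e$ of duration $s$ the scale $j_e=\max(0,\lceil\log_2(1/\bar s)\rceil)$. Then $j_0\le j_e\le J$, where $2^{-j_0}\asymp\bar t$ and $2^{-J}\asymp\tau$. Fix all the scales. The line $e$ has $L^1$ norm at most one, sup norm at most $C2^{\nu j_e}$, and duration at most $C2^{-j_e}$.

All spanning trees below are chosen greedily, taking lines in order of decreasing scale. Such a tree contains a maximal forest of the lines with $j_e\ge j$, for every $j$.

*Part 1.* Identify the endpoints of the outgoing lines to a root, and choose a spanning tree among the internal and outgoing lines. With the times and outgoing positions fixed, integrate first over the incoming positions and then along the tree. Bound the remaining lines by their sup norms. Do the same with incoming and outgoing lines exchanged. By Schur's test, the operator norm is at most the geometric mean of the two results.

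Next integrate the vertex times along a third tree, whose root consists of the endpoints of all boundary lines. Write each power of $2^{j_e}$ and of $\tau$ as a product over levels. The result is

$$C\prod_{j=1}^J\prod_{\mathcal C}2^{-\omega(\mathcal C)},$$

where $\mathcal C$ runs over the clusters of vertices connected by internal lines of scale at least $j$.

Suppose $\mathcal C$ has $V$ vertices and $\ell$ loops, and is attached to $i$ incoming and $o$ outgoing boundary lines of scale at least $j$. Counting the lines in the three trees gives

$$\omega=V-1+1_{i+o>0}+\sum_{v\in\mathcal C}(E_v-3)-\nu\ell-\frac\nu2\big[(i-1)_++(o-1)_+\big].$$

Let $E$ be the number of legs of $\mathcal C$ not used by its internal lines. Its order is $k_{\mathcal C}=\sum_v(E_v-2)=2\ell+E-2$. There are two cases.

- If $i+o=0$, then $\omega=(2-\nu)\ell+E-3$, and $E\ge3$ because the diagram is a skeleton. Thus $\omega\ge0$. If $\mathcal C$ contains a line, then $\ell\ge1$ or $E\ge4$, so $\omega\ge1-\nu/2$.
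- If $i+o>0$, causality gives $\mathcal C$ at least one leg in each direction. Hence $(i-1)_++(o-1)_+\le E-2$, and $\omega\ge k_{\mathcal C}(1-\nu/2)$.

For $j\le j_0$ the only cluster is the whole diagram, and these levels contribute $C\bar t^{\,k(1-\nu/2)}$. Each level $j_0<j\le j^*=\max_ej_e$ contributes a further factor of at most $2^{-(1-\nu/2)}$. There are at most $(j^*-j_0+1)^C$ scale assignments with a given $j^*$. The sum over scales therefore converges, with an exponentially small tail in $j^*-j_0$. This proves part 1 and its case of part 3.

*Part 2.* Use one spanning tree for both space and time. By causality, the external legs are attached to the earliest and the latest vertex, whose times are fixed at $0$ and $t$. The tree path between them contains a line of scale at most $j_0+C$.

Removing this line from the tree allows us to keep both times fixed, at the cost of a factor $C/\bar t$. For the sup norm we also keep both positions fixed, at the further cost $C\bar t^{-\nu}$. The weight in the $L^1$ norm is at most a constant times the product of the weights of the lines and vertex displacements along the path.

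The whole diagram is a cluster only for $j\le\min_ej_e$, and $j_0\le\min_ej_e\le j_0+C$. It has $E=2$, so $\omega=k(1-\nu/2)-1$. Every other cluster has $E\ge3$ and is summed as in part 1. Together with the factor $1/\bar t$, this proves part 2 and its case of part 3. ∎
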